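# THE JOINT IMPLIED VOLATILITY OF OPTION PRICES AND THE CONVERGENCE OF LOG-NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

When a state price density is modeled as a mixture of log-normals with a common volatility, that volatility is usually treated as a tuning parameter. We ask what happens when it is taken as large as the prices allow. We show that any $n$ strictly arbitrage-free call prices are reproduced by exactly one such mixture with at most $n$ free parameters. Its volatility $\hat\sigma_n$ is the largest possible, and for $n=1$ it is the Black–Scholes implied volatility. As strikes are added, it obeys a formula of Cauchy–Hadamard type: $\liminf n\hat\sigma_n^2$ measures exactly how far the prices admit an arbitrage-free analytic continuation. The fitted density converges geometrically whenever the true one is positive and analytic, even beyond the range of the strikes. We also obtain the exact exponent for meromorphic densities, the limiting distribution of the components, and a nearly parametric rate under pricing errors.

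*Key words and phrases.* Implied volatility, log-normal mixture, partial balayage, state price density.

**1. Introduction.** This paper concerns the recovery of a state price density from European call prices with a single maturity. We measure strikes in units of the forward and prices in units of the discounted forward. By volatility we mean the standard deviation of the log price at maturity. The pricing function $C$ and the state price density $f$ then satisfy [Breeden and Litzenberger (1978)]

$$C(X)=\int_0^\infty (s-X)_+f(s)\,ds,\qquad f=C''. \tag{1.1}$$

Yuan (2009) estimates $f$ by least squares over mixtures of log-normals whose volatilities are at least some floor $\underline\sigma$. He observes that the fit can be written with at most $n+1$ components, each with volatility equal to the floor. When the truth is such a mixture, he obtains squared error $\ln^2n/n$ for the prices. The floor is chosen by cross validation, or set to three quarters of the Black–Scholes volatility. The same parameter is the bandwidth in Bondarenko (2003) and the smoothness parameter in Buehler et al. (2026).

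Two issues remain. First, one quote determines a volatility, and it is natural to ask whether $n$ quotes determine a floor. Second, familiar laws such as the Heston, normal inverse Gaussian and logistic laws have no Gaussian component, so no positive floor is correct for them. The floor must then shrink as quotes accumulate. One would like to know how fast, and whether the fitted density still converges.

Other arbitrage-free constructions include those of Kahalé (2004), Andreasen and Huge (2011) and Qin et al. (2026). We know of none whose density has been shown to converge geometrically in the number of strikes. Geometric rates are known for linear interpolation by Gaussians centered at the nodes [Platte and Driscoll (2005); Yarotsky (2013)]. There the weights have either sign, and for general nodes the target must be analytic in a sufficiently large region.

We study the largest floor compatible with the quotes, which we call their *joint implied volatility*. Its closest precursor is the estimator of Lindsay (1989), the largest common variance of a normal mixture compatible with a given number of moments; see also Wu and Yang (2020). Our main results let the number of constraints grow. We show that the joint implied variance behaves like $t^*/n$, where $t^*$ plays the role of a radius of convergence. The role of the discs is played by a family of complex domains determined by the distribution of the strikes. Inside these domains the fitted mixture converges geometrically. No tuning is needed, and any positive analytic density is allowed, however close its singularities are to the real line.

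Existence and uniqueness rest on the classical theory of Chebyshev systems. The domains come from partial balayage [Gustafsson and Sakai (1994)], and related envelopes govern holomorphic sections with prescribed zeros [Ross and Singer (2017)]. The main construction uses Hörmander's estimate with singular weights, as in Berndtsson and Ortega-Cerdà (1995), and must in addition produce a positive mixing distribution.

Section 2 defines the method and Section 3 gives its asymptotic theory. Section 4 works out explicit cases, and Section 5 concludes. The proofs are in the Appendix.

**2. Method.** Let $L_\sigma=\exp(\sigma Z-\sigma^2/2)$ with $Z$ standard normal, and let $\mathrm{BS}(X;s,\sigma)=E(sL_\sigma-X)_+$. Let $\mathcal G$ be the set of probability measures on $[0,\infty)$ with mean at most one, and put $b(G)=1-\int s\,dG$. For $S\sim G$ independent of $Z$, define

$$C(X;\sigma,G)=\int \mathrm{BS}(X;s,\sigma)\,dG(s)+b(G)=1-E\min(SL_\sigma,X). \tag{2.1}$$

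An atom at zero represents default. The term $b(G)$ is the part of the forward that has escaped to infinity, that is, a bubble. Both arise as limits of ordinary mixtures with mean one. Write $\mathcal C_\sigma=\{C(\cdot;\sigma,G):G\in\mathcal G\}$. These classes are compact under pointwise convergence and decrease in $\sigma$. We call the members of $\mathcal C_0$ arbitrage-free pricing functions.

Suppose that $G$ has $m$ support points in $(0,\infty)$. Counting $\sigma$, and subtracting the constraints on mass and forward, the mixture has

$$d(G)=2m-1+\mathbf 1\{G(\{0\})>0\}+\mathbf 1\{b(G)>0\}$$

free parameters.

Consider quotes $(X_i,C_i)$ with $0<X_1<\dots<X_n$. Put $(X_0,C_0)=(0,1)$ and $p_i=(C_i-C_{i-1})/(X_i-X_{i-1})$. The quotes are *strictly arbitrage-free* if

$$-1<p_1<\dots<p_n<0,\qquad C_n>0 .$$

This is the interior of the set of attainable prices [cf. Davis and Hobson (2007)].

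THEOREM 2.1. *Strictly arbitrage-free quotes are reproduced by exactly one pair $(\hat\sigma_n,\hat G_n)$ with $\hat\sigma_n>0$ and $d(\hat G_n)\le n$. The number $\hat\sigma_n$ is the largest $\sigma$ for which a member of $\mathcal C_\sigma$ reproduces the quotes, and at this $\sigma$ no other $G\in\mathcal G$ does so.*

For $n=1$ the mixture is a single log-normal and $\hat\sigma_1$ is the usual implied volatility. Adding a quote cannot increase $\hat\sigma_n$. We write $\hat C_n$ for the fitted pricing function and $\hat f_n=\hat C_n''$. The fit has at most $(n+1)/2$ log-normal components.

When the quotes contain errors, we fix $\lambda>0$ and use

$$(\tilde\sigma,\tilde G)\in\arg\min_{0<\sigma\le\infty,\ G\in\mathcal G}\ \sum_{i=1}^n\{C_i-C(X_i;\sigma,G)\}^2+\frac{\lambda}{\sigma^2}, \tag{2.2}$$

where $C(\cdot;\infty,G)\equiv1$. A minimizer exists by compactness. Unless the fit is identically one, $\tilde\sigma$ is the joint implied volatility of the fitted prices.

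**3. Theoretical properties.** We work in the log strike $x$, extended to $z=x+iy$. A pricing function is identified with $c(x)=C(e^x)$, and we put

$$q=c''-c'=e^{2x}f(e^x).$$

The strikes may change with $n$. We call the quotes *nested* if they are the first $n$ terms of one sequence. Let $\nu$ be a probability measure whose support is a compact interval $I$, possibly a single point. Assume the following:

(a) $\limsup_{r\downarrow0}r^{-2}\nu([x-r,x+r])=\infty$ for every $x\in I$;

(b) the empirical distribution $\nu_n$ of the log strikes converges weakly to $\nu$, and their largest distance from $I$ tends to zero.

These conditions cover strikes equally spaced in price or in log price, and strikes that cluster at one point.

For $t>0$, let $u_t$ be the smallest nonnegative function on $\mathbb C$ with

$$\Delta u_t\le t^{-1}-2\pi\nu \tag{3.1}$$

in the sense of distributions, taken lower semicontinuous. Define

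$$V_t(z)=\frac{y^2}{2t}-u_t(z),\qquad \Omega_t=\{u_t>0\},\qquad D_t=\{V_t<0\}. \tag{3.2}$$

Equivalently, $V_t$ is the largest subharmonic function with $V_t\le y^2/2t$ and $\Delta V_t\ge2\pi\nu$. The set $\Omega_t$ is the region covered when fluid of area $2\pi t$ is injected into the plane according to $\nu$. The smaller sets $D_t$ are simply connected neighborhoods of $I$. They shrink to $I$ as $t\downarrow0$ and exhaust $\mathbb C$ as $t\uparrow\infty$. The real section $J_t=D_t\cap\mathbb R$ is an interval.

Call $c$ *regular on $D_t$* if it is holomorphic there and agrees on $J_t$ with an arbitrage-free pricing function for which $q>0$ on $J_t$. Define

$$t^*=\sup\{t:\text{one function regular on }D_t\text{ reproduces the quotes for all large }n\},$$

with $\sup\emptyset=0$. When $t^*>0$ this function is unique by the identity theorem, and we denote it by $c$. In Theorems 3.1–3.3 the quotes are exact and strictly arbitrage-free, and (a) and (b) hold.

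THEOREM 3.1. *We have $\liminf n\hat\sigma_n^2\ge t^*$. For every $t<t^*$, compact $K\subset D_t$ and $j\ge0$,*

$$\limsup_{n\to\infty}\frac1n\ln\max_K|\hat c_n^{(j)}-c^{(j)}|\le\max_KV_t<0. \tag{3.3}$$

*If the quotes are nested, then*

$$\liminf_{n\to\infty}n\hat\sigma_n^2=t^*. \tag{3.4}$$

Formula (3.4) makes no assumption on the origin of the quotes, and it includes the cases $t^*=0$ and $t^*=\infty$. Thus nested quotes come from a positive analytic density exactly when their joint implied variance stays above a positive multiple of $1/n$.

Conversely, if $f(e^x)$ is positive and real-analytic near $I$, then $t^*>0$. By (3.3), $\hat f_n\to f$ geometrically and uniformly on a neighborhood of the strike range. In particular, the divergence that polynomial interpolation shows at equally spaced nodes does not occur.

Next we describe the fitted mixing distribution. Let $s_1,\dots,s_{m_n}$ be its atoms in $(0,\infty)$.

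THEOREM 3.2. *Suppose that $0<t^*<\infty$. Along any subsequence on which $n\hat\sigma_n^2\to t^*$, we have $m_n/n\to1/2$. Along it, the empirical distribution of $\ln s_1,\dots,\ln s_{m_n}$ converges weakly to the law of the real part of a uniform random point of $\Omega_{t^*}$.*

The bound $(n+1)/2$ is therefore asymptotically attained, and a positive fraction of the components lies outside the strike range. For meromorphic densities, the lower limit in (3.4) is a limit, nesting is unnecessary, and the exponent in (3.3) is exact.

THEOREM 3.3. *Suppose that the quotes come from a law whose log price density is positive on $\mathbb R$ and meromorphic on $\mathbb C$, with at least one pole. Then*

$$n\hat\sigma_n^2\longrightarrow t^*=\sup\{t: D_t\text{ contains no pole}\}\in(0,\infty),$$

*and for almost every $x\in J_{t^*}$,*

$$\limsup_{n\to\infty}\frac1n\ln|\hat f_n(e^x)-f(e^x)|=V_{t^*}(x).$$

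Finally, we allow pricing errors. Let $\tilde C_n$ and $\tilde f_n$ be given by (2.2).

THEOREM 3.4. *Let $I$ be nondegenerate, and suppose that the log strikes lie in $I$ and divide it into intervals of length $O(1/n)$. Let $C_i=C(X_i)+\varepsilon_i$, where the errors are independent and centered with uniformly bounded fourth moments. Suppose that $C\in\mathcal C_0$ and that $f(e^x)$ is positive and real-analytic near $I$. Then, for every compact interval $I'$ in the interior of $I$,*

$$\frac1n\sum_{i=1}^n\{\tilde C_n(X_i)-C(X_i)\}^2=O_p\Big(\frac{\ln n}{n}\Big),\qquad \int_{e^{I'}}(\tilde f_n-f)^2=O_p\Big(\frac{\ln^5n}{n}\Big).$$

Rates of this kind are classical for unconstrained estimation of analytic functions [Ibragimov (1998)]. Here they are attained by an arbitrage-free mixture, although the truth need not belong to $\mathcal C_\sigma$ for any $\sigma>0$. The rate for prices is also faster than the $\ln^2n/n$ that Yuan (2009) obtains with a known floor.

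**4. Implementation and examples.**

4.1. *Implementation.* For fixed $\sigma$, reproducing the quotes is a linear feasibility problem in $G$. Hence $\hat\sigma_n$ can be located by bisection. By the proof of Theorem 2.1, it is also the smallest volatility at which some nonzero portfolio of cash, the underlying and the quoted calls has zero cost and nonnegative Black–Scholes value at every spot. That value vanishes at the atoms of $\hat G_n$.

Geometric convergence from equally spaced samples generally entails ill-conditioning [Platte, Trefethen and Kuijlaars (2011)]. For noisy quotes one should therefore use (2.2).

4.2. *Semicircular strikes.* Let $\nu$ be the semicircle law on $[-a,a]$. Then $\Omega_t$ is the ellipse with semi-axes $A>B$ determined by $A^2-B^2=a^2$ and $AB=2t$. Inside it,

$$V_t(z)=\ln\frac{|w|}{A+B}+\operatorname{Re}\Big\{\frac zw-\frac{z^2}{A(A+B)}\Big\},\qquad w=z+\sqrt{z^2-a^2}. \tag{4.1}$$

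To see this, recall that uniform probability measures on confocal ellipses have the same exterior logarithmic potential, which is that of $\nu$. The interior potential is

$$\frac{x^2}{A(A+B)}+\frac{y^2}{B(A+B)}+\ln\frac{A+B}2-\frac12 .$$

Write $A=a\cosh\eta$ and $B=a\sinh\eta$. The derivative of this expression in $\eta$ is $1-x^2/A^2-y^2/B^2>0$. So the potential of the ellipse minus that of $\nu$ is positive inside and zero outside. It satisfies (3.1) with equality inside, and it equals $u_t$ by the maximum principle. This gives (4.1).

On the strike range the exponent reduces to

$$V_t(x)=-\eta+(x/a)^2\tanh\eta,\qquad \sinh2\eta=4t/a^2 .$$

The limit in Theorem 3.2 is the semicircle law on $[-A,A]$.

4.3. *Clustered strikes.* Letting $a\to0$ gives the case $\nu=\delta_0$. Now $\Omega_t$ is the disc of radius $\sqrt{2t}$, and

$$D_t=\{z:\ |\zeta|<1,\ |\zeta e^{1-\zeta}|<1\},\qquad \zeta=z^2/2t .$$

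This is the interior of the Szegő curve in the variable $\zeta$.

Suppose, for instance, that the log price is logistic with variance $v$ and that the log strikes cluster at its center. The nearest poles are at distance $\sqrt{3v}$ in the imaginary direction. Theorem 3.3 gives

$$n\hat\sigma_n^2\to\frac{3v}{2\omega}\approx5.39\,v,\qquad\text{where }\omega e^{1+\omega}=1 .$$

**5. Conclusions.** Option prices determine a canonical common volatility for a log-normal mixture. Its rate of decay measures the analyticity of the state price density, and the associated mixture converges geometrically without tuning. We have not shown that the lower limit in (3.4) is a limit for densities with branch points. Rates for densities of finite smoothness, and the finite sample performance of (2.2), also remain to be studied.

## APPENDIX

Throughout, $M$ and $\kappa$ denote positive constants that may change from line to line, and $\phi_\sigma$ is the $N(0,\sigma^2)$ density.

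PROOF OF THEOREM 2.1. Put

$$\gamma_\sigma(s)=\big(1,s,\mathrm{BS}(X_1;s,\sigma),\dots,\mathrm{BS}(X_n;s,\sigma)\big)/(1+s),$$

and $\gamma_\sigma(\infty)=(0,1,\dots,1)$. This map is continuous in $(\sigma,s)\in[0,\infty)\times[0,\infty]$. Let $\mathcal K_\sigma\subset\mathbb R^{n+2}$ be the cone of integrals $\int\gamma_\sigma\,d\Lambda$ over finite positive measures on $[0,\infty]$. Under the correspondence $\Lambda=(1+s)G+b(G)\delta_\infty$, the pair $(\sigma,G)$ reproduces the quotes exactly when

$$v:=(1,1,C_1,\dots,C_n)=\int\gamma_\sigma\,d\Lambda .$$

For $\sigma>0$ the coordinates of $\gamma_\sigma$ form a Chebyshev system on $[0,\infty]$. Indeed, a nonzero linear combination equals $E\psi(sL_\sigma)/(1+s)$, where $\psi\ne0$ is piecewise linear with knots $X_i$. Its values at the two ends are $\psi(0)$ and $\psi'(\infty)$. Up to a positive factor, $E\psi(sL_\sigma)$ is a two-sided Laplace transform in $\ln s$. By Descartes' rule for such transforms, it has no more zeros in $(0,\infty)$ than $\psi$ has sign changes. These are the sign changes of

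$$\psi(0),\ \psi(X_1),\ \dots,\ \psi(X_n),\ \psi'(\infty).$$

Their number is at most $n+1$ minus the number of vanishing end terms. So the combination has at most $n+1$ zeros in $[0,\infty]$.

We use Karlin and Studden (1966, Chapter II, Theorem 2.1). For a Chebyshev system of dimension $n+2$, a nonzero point of the cone is a boundary point exactly when it has a representing measure of index less than $(n+2)/2$. Here interior atoms count one and endpoint atoms one half. A boundary point has only one representing measure. In our notation the index condition is $d(G)\le n$.

The vectors $\gamma_0(0),\gamma_0(X_1),\dots,\gamma_0(X_n),\gamma_0(\infty)$ form a basis. In it, $v$ has positive coordinates, corresponding to

$$G(\{0\})=1+p_1,\qquad G(\{X_i\})=p_{i+1}-p_i,\qquad b=C_n,$$

with $p_{n+1}=0$. By continuity, $v\in\mathcal K_\sigma$ for small $\sigma$. The set of $\sigma$ with $v\in\mathcal K_\sigma$ is closed by weak compactness. It is bounded because

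$$0<1-C_1\le E\sqrt{SL_\sigma X_1}\le\sqrt{X_1}\,e^{-\sigma^2/8}.$$

Hence it is an interval $[0,\hat\sigma]$ with $\hat\sigma>0$.

An interior point of $\mathcal K_{\hat\sigma}$ is a strictly positive combination of finitely many vectors $\gamma_{\hat\sigma}(s)$ that span $\mathbb R^{n+2}$. It therefore lies in $\mathcal K_\sigma$ for slightly larger $\sigma$. So $v$ is a boundary point of $\mathcal K_{\hat\sigma}$. It has a unique representation $\hat G$, and $d(\hat G)\le n$.

Since $C_1<1$, we have $\hat G\neq\delta_0$. For $0<\sigma<\hat\sigma$, the law of $SL_{(\hat\sigma^2-\sigma^2)^{1/2}}$ with $S\sim\hat G$ represents $v$ in $\mathcal K_\sigma$ and has infinite support. So $v$ is interior to $\mathcal K_\sigma$, and no representation there has $d\le n$. □

We now prepare for the asymptotic results. Tilting by $L_\sigma$ in (2.1) shows that the members of $\mathcal C_\sigma$ are the functions

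$$c(x)=(\phi_\sigma*c_0)(x-\sigma^2/2),\qquad c_0\in\mathcal C_0 .$$

Since $0\le c_0\le1$, they are entire. Moreover $q=\phi_\sigma*Q$, where $Q$ is the image of $s\,dG(s)$ under $s\mapsto\ln s+\sigma^2/2$ and has mass at most one. Thus

$$|c(z)|\le e^{y^2/2\sigma^2},\qquad |q(z)|\le\sigma^{-1}e^{y^2/2\sigma^2}. \tag{A.1}$$

We shall use three standard facts.

(F1) [Hörmander (1990b), Theorem 4.1.9.] A sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$. If subharmonic $v_n$ converge in $L^1_{\rm loc}$ to subharmonic $v$, then $\limsup\max_K(v_n-g)\le\max_K(v-g)$ for compact $K$ and continuous $g$.

(F2) [Hörmander (1990a), Theorem 4.4.2.] If $\varphi$ is subharmonic on $\mathbb C$ and $\int|F|^2e^{-\varphi}<\infty$, then $\bar\partial w=F$ has a solution with $\int|w|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|F|^2e^{-\varphi}$.

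(F3) [Gustafsson and Sakai (1994); Gustafsson and Roos (2018).] The function $u_t$ exists. If $\nu$ is concentrated on $\Omega_t$, then $\Delta u_t=t^{-1}\mathbf 1_{\Omega_t}-2\pi\nu$.

LEMMA A.1. *The function $u_t$ is nondecreasing in $t$, and $tu_t(z)$ is convex in $t$ and finite for $z\notin I$. We have*

$$I\subset D_t\subset\Omega_t\subset\{\operatorname{dist}(z,I)<\sqrt{2t}\},\qquad \bigcup_tD_t=\mathbb C .$$

*The area of $\Omega_t$ is $2\pi t$. Both $D_t$ and $\Omega_t$ are open sets of the form $\{x\in J_t,\ |y|<Y(x)\}$, where $J_t$ is an interval and $Y>0$.*

PROOF. Monotonicity follows from (3.1). Convexity holds because $tu_t$ is the smallest $w\ge0$ with $\Delta w\le1-2\pi t\nu$.

With $R=\sqrt{2t}$, convolve $\nu$ with $\{\ln(R/|z|)+(|z|^2-R^2)/4t\}\mathbf 1\{|z|<R\}$. The result is nonnegative and satisfies (3.1). This gives finiteness and the outer inclusion. Jensen's formula gives, for every $r>0$,

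$$V_t(z)\le\frac{y^2}{2t}+\frac{r^2}{4t}-\int_0^r\nu\{\xi:|\xi-z|\le\rho\}\,\frac{d\rho}{\rho}.$$

With (a) this shows $I\subset D_t$, and letting $r$ and then $t$ grow shows $\bigcup D_t=\mathbb C$. Integrating the identity in (F3) gives the area.

Take a line that misses $I$, and let $z^*$ be the reflection of $z$ in it. On the side away from $I$, replace $u_t(z)$ by $\min\{u_t(z),u_t(z^*)\}$. After subtracting $|z|^2/4t$, the gluing theorem [Ransford (1995), Theorem 2.4.5] shows that the new function still satisfies (3.1). By minimality, $u_t(z)\le u_t(z^*)$ on that side. So $u_t$, which is even in $y$, is nonincreasing in $|y|$ and decreases along $\mathbb R$ away from $I$. This gives the stated form of the two sets. □

Let $U^\mu(z)=\int\ln|z-\xi|\,d\mu(\xi)$. For $t<t'$ put $\epsilon=1/2t-1/2t'$. Choose $\chi\in C_c^\infty(D_{t'})$, even in $y$ and equal to one near $I$.

LEMMA A.2. *Let $\mu_k\to\nu$ weakly be probability measures on $\mathbb C$ whose supports shrink to $I$. Put*

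$$W_k=V_{t'}+\chi\,(U^{\mu_k}-U^\nu)+\epsilon y^2,$$

*where $V_{t'}-U^\nu$ is understood as a subharmonic function. For large $k$,*

$$\Delta W_k\ge2\pi\mu_k+\epsilon,\qquad W_k\le y^2/2t,\qquad W_k\ge\epsilon y^2\ \text{ off }D_{t'} .$$

*Also $\limsup\max_KW_k\le\max_KV_t$ for compact $K$. Finally, $\overline{D_t}\subset D_{t'}$.*

PROOF. The difference $U^{\mu_k}-U^\nu$ tends to zero in $L^1_{\rm loc}$, and with all derivatives on the support of $\nabla\chi$. This gives the first inequality. It also gives $W_k\to V_{t'}+\epsilon y^2\le V_t$ in $L^1_{\rm loc}$, so the bound on $K$ follows from (F1). On $\operatorname{supp}\chi$ we have $\max V_{t'}<0$, so (F1) gives $W_k\le\epsilon y^2$ there for large $k$. Elsewhere $W_k=V_{t'}+\epsilon y^2$. The other two inequalities follow.

Suppose that $z\notin D_{t'}$ and $z_k=z-\eta_k\in D_t$ with $\eta_k\to0$. Let $\mu_k$ be $\nu$ translated by $\eta_k$. Then $y^2/2t-W_k$ is nonnegative and satisfies (3.1) with $\mu_k$ in place of $\nu$, so it dominates $u_t(\cdot-\eta_k)$. Evaluating at $z$ gives

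$$u_{t'}(z)\ge u_t(z_k)>y_k^2/2t .$$

Hence $u_{t'}(z)>0$ and $u_{t'}(z)\ge y^2/2t$. It follows that $u_{t'}(z)>y^2/2t'$, a contradiction. □

LEMMA A.3. *Let $H_n$ be entire, with $|H_n(z)|\le e^{n\{y^2/2t+o(1)\}}$ locally uniformly. Suppose that $H_n$ vanishes on a set whose counting measure, divided by $n$, converges weakly to $\nu$. Then for compact $K$,*

$$\limsup n^{-1}\ln\max_K|H_n|\le\max_KV_t .$$

PROOF. Any $L^1_{\rm loc}$ limit $v$ of a subsequence of $n^{-1}\ln|H_n|$ satisfies $v\le y^2/2t$ and $\Delta v\ge2\pi\nu$. Hence $v\le V_t$, and (F1) completes the proof. □

The next result is the main construction.

PROPOSITION A.4. *Let $c$ be regular on $D_T$ and let $t<T$. For all large $n$ there is $h_n\in\mathcal C_{\sqrt{t/n}}$ that agrees with $c$ at the $n$ log strikes. Moreover, there is a continuous function $c^\dagger$ on $\mathbb C$, equal to $c$ on $D_t$, such that for every compact $K$,*

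$$\limsup n^{-1}\ln\|h_n-c^\dagger\|_{L^2(K)}\le\max_KV_t. \tag{A.2}$$

PROOF. Put $\sigma^2=t/n$ and fix $t<t'<T$. By Lemma A.2 we can choose $\zeta\in C_c^\infty(D_T)$, real, even in $y$, and equal to one near $\overline{D_{t'}}$. Choose $[x_-,x_+]\subset J_T$ containing $\operatorname{supp}\zeta\cap\mathbb R$ in its interior. Let $\beta_v(z)$ be the Black–Scholes price with forward one and variance $v$, as an entire function of the log strike.

*Step 1: changing the tails.* On $J_T$, $c$ is the pricing function of some $G\in\mathcal G$. The prices for $x\in[x_-,x_+]$ depend only on the density there and on the mass and first moment of $G$ on each side. We count $b(G)$ as first moment on the right.

Take a smooth cutoff $0\le\theta\le1$, compactly supported in $e^{J_T}$ and equal to one near $[e^{x_-},e^{x_+}]$. The two parts of $(1-\theta)G$ have positive masses, with barycenters in $(0,e^{x_-})$ and $(e^{x_+},\infty)$. Replace each part by a smooth density with the same mass and first moment. Choose it positive on that open interval, zero elsewhere, and equal to the density of $L_1$ near $0$ or $\infty$. This is possible by taking such a function with very small mass and moment and adding a bump.

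The resulting pricing function $c_1$ satisfies $c_1=c$ on $[x_-,x_+]$ and $c_1''-c_1'>0$ on $\mathbb R$. Its law has mean one and the same tails as $L_1$. Hence $r=c_1-\beta_1\in C_c^\infty(\mathbb R)$.

*Step 2: interpolation by an entire function.* By Borel's lemma, $r$ has an extension $\tilde r\in C_c^\infty(\mathbb C)$ such that $\bar\partial\tilde r$ vanishes to infinite order on $\mathbb R$. We may assume $\tilde r(\bar z)=\overline{\tilde r(z)}$. Put

$$P=\zeta\,(c-\beta_1)+(1-\zeta)\,\tilde r .$$

The functions $c-\beta_1$ and $\tilde r$ have the same Taylor series along $(x_-,x_+)$. Therefore $P=r$ on $\mathbb R$, and $\bar\partial P$ vanishes to infinite order on $\mathbb R$. Also $P=c-\beta_1$ on $D_{t'}$, so $\bar\partial P=0$ there.

Let $W_n$ be given by Lemma A.2 with $\mu_n=\nu_n$. For large $n$ the weight $2nW_n-9|z|^2$ is subharmonic. By (F2), $\bar\partial w_n=\bar\partial P$ has a solution with

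$$\int|w_n|^2e^{-2nW_n+8|z|^2}\le M\int|\bar\partial P|^2e^{-2n\epsilon y^2}=O(n^{-\infty}), \tag{A.3}$$

where $O(n^{-\infty})$ means smaller than every power of $1/n$. After symmetrizing, we may assume $w_n(\bar z)=\overline{w_n(z)}$.

The function $w_n$ is smooth, and it is holomorphic in $D_{t'}$. Near a log strike $x_i$, the weight $e^{-2nW_n}$ is at least a constant times $|z-x_i|^{-2}$. So (A.3) forces $w_n(x_i)=0$. Thus $H_n=P-w_n$ is entire, and $h_n=\beta_1+H_n$ agrees with $c$ at the log strikes. With $c^\dagger=\beta_1+P$, (A.2) follows from (A.3) and Lemma A.2. It remains to show that $h_n\in\mathcal C_\sigma$.

*Step 3: deconvolution.* Let $B$ be the disc with center $z$ and radius $\delta\le1$. The Cauchy–Pompeiu formula, applied to $w_n$ times a cutoff on $B$, gives for $j\le2$

$$|\partial_x^jw_n(z)|\le M\delta^{-3}\big(\|w_n\|_{L^2(B)}+\|\bar\partial P\|_{C^2(B)}\big).$$

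Take $\delta=1/\{n(1+|z|)\}$, so that $y^2/\sigma^2$ and $|z|^2$ vary by $O(1)$ on $B$. By (A.3) and $W_n\le y^2/2t$, the first norm is $O(n^{-\infty})e^{y^2/2\sigma^2-4|z|^2}$. The second vanishes outside a fixed bounded set. For every $N$ it is at most

$$M_N(|y|+1/n)^N\le M_N'n^{-N/2}e^{y^2/2\sigma^2}.$$

Hence

$$|\partial_x^jw_n(z)|\le O(n^{-\infty})\,e^{y^2/2\sigma^2-3|z|^2},\qquad j\le2. \tag{A.4}$$

Define the real function

$$g_n(x)=\int H_n(x+iy)\phi_\sigma(y)\,dy .$$

Then $(\phi_\sigma*g_n)(x)$ is the average of $H_n$ against a rotation invariant Gaussian centered at $x$. This average converges absolutely by (A.4), and it equals $H_n(x)$ by the mean value property. Consequently

$$h_n(x)=(\phi_\sigma*h_n^0)(x-\sigma^2/2),\qquad h_n^0(x)=\beta_{1-\sigma^2}(x)+g_n(x+\sigma^2/2).$$

*Step 4: positivity.* The contribution of $P$ to $g_n$ is supported in a fixed compact interval and tends to $r$ in $C^2$. By (A.4), the contribution of $w_n$ and its first two derivatives are $o(1)e^{-3x^2}$. So $q_n^0=(h_n^0)''-(h_n^0)'$ converges to $c_1''-c_1'>0$ uniformly on compact sets. Outside a fixed compact set,

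$$q_n^0(x)\ge\phi_{\sqrt{1-\sigma^2}}\big(x-(1-\sigma^2)/2\big)-o(1)e^{-2x^2}\ge\kappa e^{-x^2}-o(1)e^{-2x^2}.$$

Thus $q_n^0>0$ everywhere for large $n$, and $h_n^0$ is convex as a function of the strike. By the Gaussian decay of $g_n$ and $g_n'$, it has value $1$ and slope $-1$ at strike zero, and it vanishes at infinity. Hence $h_n^0\in\mathcal C_0$ and $h_n\in\mathcal C_\sigma$. □

PROOF OF THEOREM 3.1. Let $t<t^*$. By Proposition A.4 and Theorem 2.1, $n\hat\sigma_n^2\ge t$ for large $n$. By (A.1), Lemma A.3 applies to $\hat c_n-h_n$. So (A.2) holds with $\hat c_n$ in place of $h_n$. Apply Cauchy's estimates on small neighborhoods of $K$ and use the upper semicontinuity of $V_t$. This gives (3.3). It also gives, for every compact $K\subset\mathbb C$,

$$\limsup n^{-1}\ln\max_K|\hat q_n|\le\max\big(0,\max_KV_t\big). \tag{A.5}$$

Now let the quotes be nested, and let $0<t<\liminf n\hat\sigma_n^2$. For large $n$, both $\hat c_n$ and $\hat c_{n+1}$ lie in $\mathcal C_{\sqrt{t/n}}$, and they agree at the first $n$ log strikes. By Lemma A.3, their difference is geometrically small on compact subsets of $D_t$. So $\hat c_n$ converges there, at a geometric rate, to a holomorphic function $c$ that reproduces all the quotes. By compactness of $\mathcal C_0$, $c$ agrees on $J_t$ with an arbitrage-free pricing function. In particular $q\ge0$ on $J_t$.

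Suppose that $q(x_0)=0$ for some $x_0\in J_t$. Then $\hat q_n(x_0)=O(e^{-\kappa n})$. Since $\hat q_n$ is a positive mixture of normal densities with variance $t/n$, the Cauchy–Schwarz inequality gives

$$\hat q_n(x_0+a)^2\le e^{na^2/t}\,\hat q_n(x_0)\,\hat q_n(x_0+2a).$$

For small $|a|$ the right side tends to zero. So $q$ vanishes near $x_0$, and hence on $J_t$. The quotes would then be affine in the strike, contrary to assumption. Thus $c$ is regular on $D_t$ and $t\le t^*$, which proves (3.4). □

PROOF OF THEOREM 3.2. We work along the given subsequence and write $\sigma=\hat\sigma_n$. Let $t<t^*$, and let $E\times[-y_0,y_0]$ be a closed rectangle in $\Omega_t$. Since $E\subset J_t$, (3.3) shows that $\hat q_n\to q$ uniformly on $E\times[-\eta,\eta]$ for some $\eta>0$.

The function $u_t$ has a positive minimum on the rectangle. So for $t_1\in(t,t^*)$ close to $t^*$ we have there

$$V_{t_1}\le y^2/2t_1-u_t<y^2/2t^* .$$

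Apply (A.5) with $t_1$ on small discs. It follows that $e^{-y^2/2\sigma^2}\hat q_n(z)$ tends to zero geometrically and uniformly on the part of the rectangle where $|y|\ge\eta$.

We use a test function in the manner of Ingham (1936). Let $L>\pi/y_0$. The first Dirichlet eigenvalue of an interval of length $y_0$ is $(\pi/y_0)^2$. So there is a real even $\omega\in C_c^\infty(-y_0/2,y_0/2)$ with $L^2\int\omega^2>\int\omega'^2$. Put $\Psi=(L^2+\partial_y^2)(\omega*\omega)$. Then $\Psi(0)>0$, and

$$\psi(s):=\int\Psi(y)e^{isy}dy=(L^2-s^2)\Big(\int\omega(y)\cos sy\,dy\Big)^2$$

is nonpositive for $|s|\ge L$.

Write $\hat q_n=\phi_\sigma*Q_n$, where $Q_n$ has atoms at the points $\ln s_j+\sigma^2/2$. Uniformly in $x\in E$,

$$\begin{aligned}\int\phi_\sigma(x-\xi)\,\psi\Big(\frac{\xi-x}{\sigma^2}\Big)dQ_n(\xi)&=\int\Psi(y)e^{-y^2/2\sigma^2}\hat q_n(x+iy)\,dy\\&=\sqrt{2\pi}\,\sigma\{\Psi(0)q(x)+o(1)\}.\end{aligned}$$

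This is positive for large $n$. So every $x\in E$ lies within $L\sigma^2$ of an atom of $Q_n$. Letting $L\downarrow\pi/y_0$, we obtain

$$\liminf\frac2n\#\{j:\ln s_j\in E\}\ge\frac{2y_0|E|}{2\pi t^*}.$$

Let $\mu$ be a vague limit point of $(2/n)\sum_j\delta_{\ln s_j}$. By Lemma A.1, such rectangles exhaust the area of $\Omega_t$. So $2\pi t^*\mu$ dominates the projection onto $\mathbb R$ of area measure on $\Omega_t$. As $t\uparrow t^*$, these sets increase within $\Omega_{t^*}$ and their areas tend to $2\pi t^*$. Thus $\mu$ dominates the probability measure in the statement. But $m_n\le(n+1)/2$, so $\mu$ has mass at most one. The two measures are therefore equal, and both assertions follow. □

PROOF OF THEOREM 3.3. The function $q$ is meromorphic and $D_t$ is simply connected. Hence the solution $c$ of $c''-c'=q$ is regular on $D_t$ exactly when $D_t$ contains no pole. With Lemma A.1, this identifies $t^*$ and shows that $0<t^*<\infty$.

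Bounded sets contain finitely many poles, so one pole $z_0\notin\mathbb R$ lies in $D_t$ for all $t>t^*$. By convexity, $tu_t(z_0)$ is continuous in $t$. Thus $V_{t^*}(z_0)\le0$, and so $z_0\in\Omega_{t^*}$.

Let $F$ be an entire function whose zeros are the poles of $q$, with the same multiplicities. Then $H_n=F\,(\hat q_n-q)$ is entire, and $H_n(z_0)$ is a nonzero constant. By Rolle's theorem, $\hat f_n-f$ has $n-2$ distinct zeros, the $i$th lying in $(X_i,X_{i+2})$. Their logarithms have limiting distribution $\nu$.

If $n\hat\sigma_n^2\ge t>t^*$ along a subsequence, then (A.1) and Lemma A.3 give $H_n(z_0)\to0$ along it, which is impossible. Together with Theorem 3.1, this shows $n\hat\sigma_n^2\to t^*$.

By (F1), every subsequence of $v_n=n^{-1}\ln|H_n|$ has a further subsequence converging in $L^1_{\rm loc}$. Its limit $v$ satisfies $v(z_0)\ge0$, $\Delta v\ge2\pi\nu$ and $v\le V_{t^*}$. By (F3), $\Delta V_{t^*}=2\pi\nu$ in $\Omega_{t^*}$. So $v-V_{t^*}$ is subharmonic and nonpositive in this connected set, and it vanishes at $z_0$. It therefore vanishes identically, and $v_n\to V_{t^*}$ in $L^1(\Omega_{t^*})$.

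It follows that $\limsup v_n=V_{t^*}$ almost everywhere in $\Omega_{t^*}$. Outside a polar set, $\limsup v_n$ equals its upper semicontinuous regularization, which is subharmonic [Ransford (1995), Theorem 3.4.3]. That regularization must be $V_{t^*}$. Polar subsets of $\mathbb R$ have Lebesgue measure zero, and $F$ has no real zeros, so the last claim follows. □

PROOF OF THEOREM 3.4. Put $\ell=\ln n$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the Euclidean norm and inner product over the log strikes. Apply Proposition A.4 with $\nu$ uniform on $I$ and $\lceil M\ell\rceil$ equally spaced auxiliary log strikes. This gives $h\in\mathcal C_{\sigma_0}$ with $\sigma_0^{-2}=O(\ell)$ and $\max_I|h-c|\le n^{-2}$. Comparing the fit $\tilde c$ with $h$ in (2.2), we get

$$\|\tilde c-c\|^2+\lambda\tilde\sigma^{-2}\le2\langle\varepsilon,\tilde c-c\rangle+O_p(\ell). \tag{A.6}$$

In particular $\tilde\sigma^{-2}=O_p(n)$, so we may assume $\tilde\sigma\ge1/n$.

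Let $\eta=\min(\eta_0,\tilde\sigma\sqrt\ell)$, where $\eta_0$ is a small constant. By (A.1), $|\tilde c-c|\le n^M$ on the Bernstein ellipse of $I$ with parameter $e^\eta$. Its $j$th Chebyshev coefficient is therefore at most $2n^Me^{-\eta j}$. The $j$th Chebyshev polynomial has $C^2$ norm $O(j^4)$. Truncating the series gives

$$\tilde c-c=p+e,\qquad \|e\|_{C^2(I)}\le n^{-2},$$

where $p$ is a polynomial of degree less than some $k\le M(\ell+\sqrt\ell/\tilde\sigma)$.

Let $\Pi_k$ be the orthogonal projection onto polynomials of degree less than $k$. The mean and variance of $\|\Pi_k\varepsilon\|^2$ are $O(k)$. Chebyshev's inequality along dyadic $k$, with monotonicity in $k$, gives $\sup_k\|\Pi_k\varepsilon\|^2/k=O_p(1)$. Hence (A.6) yields

$$\tfrac12\|\tilde c-c\|^2+\lambda\tilde\sigma^{-2}\le O_p(1)\,(\ell+\sqrt\ell/\tilde\sigma).$$

So $\tilde\sigma^{-2}$, $k$ and $\|\tilde c-c\|^2$ are all $O_p(\ell)$. This proves the first claim.

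The spacing assumption and the $L^2$ Markov inequality give

$$\int_Ip^2\le\frac Mn\|p\|^2+\frac M{n^2}\int_Ip'^2\le\frac Mn\|p\|^2+\frac{Mk^4}{n^2}\int_Ip^2 .$$

Thus $\int_Ip^2=O_p(\ell/n)$. By the $L^2$ Bernstein inequality,

$$\int_{I'}(p'^2+p''^2)\le Mk^4\int_Ip^2=O_p(\ell^5/n).$$

Since $f(e^x)=e^{-2x}(c''-c')$, the second claim follows. □
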